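\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\M}{\mathbf{M}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\popt}{p_{\mathrm{opt}}}

\title{The Sharp Threshold for Symmetric Sparse Boolean Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\W\in\{0,1\}^{m\times r}$ have independent, uniformly random rows of weight $k$. We study the recovery of $\W$, up to column permutation, from the Boolean product $\W\W^\top$. This is the problem of reconstructing a random $k$-uniform hypergraph from its line graph. Chen, Song, Tao and Zhang solved it by tensor decomposition when $m=\widetilde\Omega(rk)$.

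We determine how many rows are needed. If $k\to\infty$ and $k=o(\sqrt{r\log r})$, exact recovery has a sharp threshold at $m=2(r/k)\,e^{k^2/r}\log k$. For constant $k$, any $m=\omega(r)$ suffices and $m=\Theta(r)$ does not. For $k\le r^{1/2-\Omega(1)}$ we give a polynomial-time algorithm that reaches the threshold, and for growing $k$ it attains the optimal success probability throughout the critical window. In particular, it can recover $\W$ when $\W$ has far fewer rows than columns.
\end{abstract}

\section{Introduction}

Symmetric sparse Boolean matrix factorization ($\mathsf{SSBMF}$) is a form of nonnegative matrix factorization in which the two factors coincide and have sparse binary rows. Let $\mathcal S_{m,r,k}$ be the set of matrices in $\{0,1\}^{m\times r}$ with exactly $k$ ones in each row. A \emph{factorization} of $\M\in\{0,1\}^{m\times m}$ is a solution of
\[
\M=\W\W^\top,\qquad \W\in\mathcal S_{m,r,k},
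\]
with the product taken over the Boolean semiring.

\paragraph{Line Graphs and Clique Covers}
If the rows of $\W$ are the hyperedges of a $k$-uniform hypergraph, then $\M$ describes its line graph. The columns of $\W$ are cliques that cover this graph and use every vertex $k$ times. Deciding whether a factorization exists is $\mathsf{NP}$-complete \cite{prt81}.

\paragraph{Attacks on InstaHide}
Random instances come from attacks on the InstaHide scheme \cite{clsz21,c21,hst20}. Each of $m$ published images is a mixture of $k$ out of $r$ private ones. The attacker can test whether two mixtures have an ingredient in common and wants to learn the mixing pattern $\W$. The value of $m$ at which recovery becomes possible is therefore the number of mixtures that gives the pattern away.

\subsection{Our Results}

We use the model of Chen, Song, Tao and Zhang \cite{cstz22}.

\begin{assumption}\label{as:random}
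The matrix $\W$ is uniform on $\mathcal S_{m,r,k}$, where $k\ge2$. The input consists of $r$, $k$ and the Boolean product $\M=\W\W^\top$.
\end{assumption}

An estimator \emph{succeeds} if it outputs $\W$ up to column permutation. We write $\popt$ for the largest success probability of any estimator. Limits are taken as $r\to\infty$, and logarithms are natural.

The main theorem of \cite{cstz22} gives success probability $1-\delta$ in time $O(m^{\omega+1})$ when $m\ge\widetilde\Omega(rk\log(1/\delta))$, where $\omega$ is the matrix multiplication exponent. Its proof assumes that $k^2/r$ is at most a small constant. It also needs $\W$ to have full column rank, which is shown there for constant $k$. That approach cannot go below $m=r$. Our first result shows that for $k=O(\sqrt r)$ the correct order is $(r/k)\log k$.

\begin{theorem}[Sharp threshold, informal version of Theorem~\ref{thm:threshold}]\label{thm:i1}
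Suppose that $k\to\infty$, $k=o(\sqrt{r\log r})$ and $m\ge r/k$. Let
\[
m^*=\frac{2r\log k}{k}\,e^{k^2/r}.
\]
For fixed $\epsilon>0$, we have $\popt\to1$ if $m\ge(1+\epsilon)m^*$, and $\popt\to0$ if $m\le(1-\epsilon)m^*$.
\end{theorem}

Some lower bound on $m$ must be assumed, because a few pairwise disjoint rows are trivial to recover. When $k$ is polynomially smaller than $\sqrt r$, we settle every $m$, and we do so efficiently.

\begin{theorem}[Optimal algorithm, informal version of Theorem~\ref{thm:alg}]\label{thm:i2}
Fix $\gamma>0$ and let $2\le k\le r^{1/2-\gamma}$. Put $d=mk/r$ and $\mu=\frac12(k-1)^2d^2e^{-d}$. Then $\popt\to1$ if and only if $\mu\to0$, and in that case a deterministic polynomial-time algorithm succeeds with probability $1-o(1)$. If $d\to\infty$, both $\popt$ and the success probability of this algorithm equal $e^{-\mu}+o(1)$.
\end{theorem}

For constant $k$, the algorithm works as soon as $m/r\to\infty$. It then runs in time $O(m^2)$, which is linear in the input size. For $k\to\infty$ and fixed $y$, it locates the critical window:
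\[
m=\frac rk\,\bigl(2\log k+2\log\log k+y+o(1)\bigr)\quad\Longrightarrow\quad\popt\to\exp(-2e^{-y}).
\]
For example, at $k=r^{0.4}$ the algorithm needs $O(r^{0.6}\log r)$ rows, whereas $rk=r^{1.4}$.

\begin{remark}
It is argued in \cite{cstz22} that unique recovery requires $m=\Omega(r\log r)$, already for $k=2$. Theorem~\ref{thm:i2} shows that recovery with high probability requires less. Inequivalent factorizations of one matrix $\M$ can have very different posterior probabilities, so the factorization need not be unique.
\end{remark}

For $k=r^{1/2+o(1)}$, the estimator behind Theorem~\ref{thm:i1} is an exhaustive search, and we do not know whether $m^*$ can be reached in polynomial time. We add a simple efficient algorithm that covers this range. For $k=O(\sqrt r)$ it removes the factor $k$ from the bound of \cite{cstz22}, for every $\delta$.

\begin{theorem}[Informal version of Theorem~\ref{thm:cubic}]\label{thm:i3}
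If $k\le r/8$, then $O(re^{11k^2/r}\log(r/\delta))$ rows suffice for recovery with probability $1-\delta$ in time $O(m^3)$.
\end{theorem}

An exponential dependence on $k^2/r$ is unavoidable: if $m^2=o(e^{k^2/r})$, then with high probability $\M$ is the all-ones matrix.

\subsection{Related Work}

\paragraph{Comparison to \cite{cstz22}}
Before \cite{cstz22}, provable algorithms required either $k=2$ \cite{hst20} or a much larger $m$ \cite{clsz21}. Theorems~\ref{thm:i1} and~\ref{thm:i2} use neither the tensor nor the rank estimate of \cite{cstz22}. Theorem~\ref{thm:i3} does use their idea of computing triple intersections from non-intersection frequencies. There we only sharpen the concentration bound and remove the tensor decomposition.

\paragraph{Random Intersection Graphs}
Recovery has been studied in the related model where the entries of $\W$ are independent. Behrisch and Taraz \cite{bt06} cover sparse instances by common neighborhoods of small cliques, and the first step of our algorithm follows that idea. Nikoletseas, Raptopoulos and Spirakis \cite{nrs12} study identifiability for $r=m^\alpha$ with $\alpha<1$. G\"obel, Ruff and Schiller \cite{grs25} give identifiability results for polynomially large mean column weight $d$, and a polynomial-time algorithm for $d\gg\sqrt{m\log m}$. At $k=\Theta(\sqrt r)$ the latter condition is comparable to Theorem~\ref{thm:i3}. Their algorithm tolerates noise and adversaries, which we do not consider. At our threshold, $d$ is only $\Theta(\log k)$ when $k=O(\sqrt r)$, and true columns can be smaller than cliques that arise by accident.

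\paragraph{Graph Projections of Hypergraphs}
Bresler, Guo and Polyanskiy \cite{bgp24}, and later the same authors with Yao \cite{bgpy25}, determine recovery thresholds when all columns have the same constant weight and the row weights are free. Morgan and Guo \cite{mg26} allow several constant weights and give a sufficient condition for recovering almost all columns of a given weight. In our model the column weights vary, they need not be bounded, and every column must be found.

\paragraph{Random Erd\H os--Ko--Rado Theorems}
Balogh, Bohman and Mubayi \cite{bbm09} asked when the largest cliques in the line graph of a random hypergraph are columns. Hamm and Kahn \cite{hk14} answered this for $k<\sqrt{cr\log r}$ with $c<1/4$. For $k\gg\sqrt r$ in our range, their threshold agrees with $m^*$ to first order. Properties (G2) and (G3) below, and claim (a) in the proof of (G5), are variants of their Lemmas 2.1--2.3. We prove the versions we need. The additional work here is to identify all the columns, and to prove the lower bounds.

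\section{Technical Overview}

Let $G$ be the graph on $[m]$ in which distinct rows $a,b$ are adjacent when $\M_{ab}=1$. We identify each column of $\W$ with its support, which is a clique of $G$.

\subsection{Large and Small Columns}

Let $k\le r^{1/2-\gamma}$. Accidental cliques then have bounded size, so the columns with at least $L$ rows are easy to find for a suitable constant $L$. Near the threshold there are also smaller columns. They are rare enough that they can be read from the edges which the large columns leave uncovered.

There is one exception. A column $\{a,b\}$ is invisible if $a$ and $b$ also lie in a second column. We call $\{a,b\}$ a \emph{hidden pair}. For large $d$, the number of hidden pairs is approximately Poisson with mean $\mu$. The algorithm errs on a hidden pair by reporting the two columns $\{a\}$ and $\{b\}$. This wrong answer has larger posterior probability than the truth, so the optimal estimator errs as well.

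\begin{algorithm}[ht]
\caption{\textsc{CliqueRecover}$(\M)$}\label{alg:main}
\DontPrintSemicolon
\KwIn{$\M,r,k$, the constant $L$ of Lemma~\ref{lem:large}, and $m_0$ from Lemma~\ref{lem:extend}}
\KwOut{The nonempty columns of $\W$}
Restrict $G$ to the first $\min(m,m_0)$ rows.\;
For each $L$-clique, form its union with its common neighbors. Record each distinct set obtained as a column.\label{ln:large}\;
Let $H$ be the set of edges of $G$ that lie in no recorded column. \emph{Link} $ab,bx\in H$ whenever $ax\in G$.\;
For each connected class of $H$ under linking, record the set of its endpoints as a column.\label{ln:small}\;
For each row $a$, record copies of $\{a\}$ until $a$ lies in $k$ columns.\label{ln:single}\;
Decode the rows $a>m_0$ in order, using \eqref{eq:extend}.\;
\end{algorithm}

\subsection{Rigidity}

When $k=r^{1/2+o(1)}$, the graph may be dense and accidental cliques have unbounded size. Here we list properties that $\W$ has with high probability, and show that two factorizations with these properties must agree. First, each large column of one factorization has a twin in the other, and the two differ in at most eight rows. The remaining discrepancies come from small columns, or from rows that are adjacent to nearly all of a column. Both are polynomially rare, so within a given column they account for only $O(1)$ edges at a given row. But above the threshold, each $1$ in $\W$ is the sole explanation of $\Omega(\log r)$ edges. Hence there is no discrepancy.

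Below the threshold, some $1$ in $\W$ is the sole explanation of no edge. It can be moved to many other positions in its row without changing $\M$.

\paragraph{Roadmap}
Section~\ref{sec:prelim} collects notation and tools. Section~\ref{sec:sparse} proves Theorem~\ref{thm:i2}, Section~\ref{sec:dense} proves Theorem~\ref{thm:i1}, and Appendix~\ref{sec:cubic} proves Theorem~\ref{thm:i3}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

Elements of $[r]$ are called \emph{labels}. Row $a$ has support $S_a\subseteq[r]$, and column $j$ has support $C_j\subseteq[m]$. Columns with different labels count as different columns. For $K\subseteq[m]$, the sets $C_j\cap K$ are the \emph{traces} on $K$. Two matrices are \emph{equivalent} if they differ by a column permutation. We put
\[
\rho=\frac kr,\qquad d=m\rho,\qquad \lambda=r\rho^2=\frac{k^2}r,\qquad q=\binom{r-k}{k}\Big/\binom rk,\qquad D=\lceil6(d+\log r)\rceil.
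\]
Note that $m\lambda=kd$. If $k\le r^{1/2+o(1)}$, then $q=\exp(-\lambda+O(k^3/r^2))\sim e^{-\lambda}$.

Each of Sections~\ref{sec:sparse} and~\ref{sec:dense} fixes a cutoff $L$. A column is \emph{small} if it has fewer than $L$ rows, and \emph{large} otherwise. ``Whp'' means with probability $1-o(1)$. To prove a limit it suffices to prove it along some subsequence of every subsequence, and we pass to subsequences freely.

\subsection{Discrete probability tools}

Besides the Chernoff and Bernstein bounds, we use two correlation inequalities. The first holds because a uniform vector of fixed weight is negatively associated, and so is an independent union of such vectors.

\begin{fact}[\cite{jp83}]\label{fact:na}
Let $\mathcal E_1,\dots,\mathcal E_n$ depend on disjoint sets of entries of $\W$, and be all increasing or all decreasing. Then $\Pr[\bigcap_i\mathcal E_i]\le\prod_i\Pr[\mathcal E_i]$.
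\end{fact}

\begin{fact}[\cite{bk85}]\label{fact:bk}
Let $\mathcal E_1,\dots,\mathcal E_n$ be increasing events in finitely many independent bits. The probability that they are witnessed by pairwise disjoint sets of bits is at most $\prod_i\Pr[\mathcal E_i]$.
\end{fact}

Our first moment estimates rest on the following lemma.

\begin{lemma}\label{lem:pattern}
Fix $n$ entries lying in a set of $v$ rows, and fix $s$ labels. The probability that these entries are all $1$ and these $s$ columns are all small is at most $\rho^n\pi_v^s$, where $\pi_v=\Pr[\Bin(m-v,\rho)<L]$.
\end{lemma}
\begin{proof}
A small column has fewer than $L$ ones among the other $m-v$ rows. The two groups of rows are independent. Apply Fact~\ref{fact:na} to each group.
\end{proof}

\begin{lemma}\label{lem:codeg}
If $k\le r^{1/2+o(1)}$ and $d\le r^{o(1)}$, then whp every column has at most $D$ rows and any two columns share at most $4$ rows.
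\end{lemma}
\begin{proof}
We have $\Pr[|C_j|\ge D]\le(ed/D)^D\le r^{-4}$. Two columns share five rows with probability at most $r^2m^5\rho^{10}=r^2(d\rho)^5=o(1)$.
\end{proof}

\subsection{Two reductions}

The first reduction lets us assume that $m$ is not too large. It is the standard COMP decoder from group testing \cite{ajs19}.

\begin{lemma}\label{lem:extend}
Suppose $q\ge r^{-o(1)}$, and let $m_0=\lceil3\log r/(q\rho)\rceil$. Whp, for every $a>m_0$,
\begin{equation}\label{eq:extend}
S_a=[r]\setminus\bigcup\{S_b:\ b<a,\ \M_{ab}=0\}.
\end{equation}
Thus recovery of the first $m_0$ rows extends to all rows in time $O(m^2k)$.
\end{lemma}
\begin{proof}
The inclusion $\subseteq$ always holds. Given $S_a$ and $j\notin S_a$, another row contains $j$ and misses $S_a$ with probability $qk/(r-k)\ge q\rho$. So the failure probability is at most $r\sum_{n\ge m_0}(1-q\rho)^n\le r^{-2}/(q\rho)=o(1)$. Each row takes time $O(mk+r)=O(mk)$.
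\end{proof}

The second reduction gives lower bounds. Let $n_C$ be the number of columns of $\W$ with support $C$. The equivalence class of $\W$ has size $N(\W)=r!/\prod_{C\subseteq[m]}n_C!$.

\begin{lemma}\label{lem:post}
\textup{(a)} $\popt$ is at most the probability that $\W$ maximizes $N$ among the factorizations of $\M$.

\textup{(b)} If whp $\M$ has at least $n$ pairwise inequivalent factorizations $\W'$ with $N(\W')=N(\W)$, then $\popt\le1/n+o(1)$.
\end{lemma}
\begin{proof}
Given $\M$, the matrix $\W$ is uniform among the factorizations. So the posterior probability of a class is proportional to its size, and it is optimal to output a largest class. This gives (a). In (b), the true class whp has posterior probability at most $1/n$. The probability that an estimator outputs such a class and is correct is at most $1/n$.
\end{proof}

\section{Average-Case Algorithm}\label{sec:sparse}

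Fix $\gamma\in(0,1/2)$ and let $2\le k\le r^{1/2-\gamma}$, so that $\lambda\le r^{-2\gamma}$. Until Section~\ref{sec:together} we assume $m\le m_0$. Then $d=O(\log r)$ and $m\le r^{1+o(1)}$, and Lemma~\ref{lem:codeg} applies. Recall that $\mu=\frac12(k-1)^2d^2e^{-d}=\Theta(m^2\lambda^2e^{-d})$.

\subsection{Finding the large columns}

\begin{lemma}\label{lem:large}
Let $t=\lceil2/\gamma\rceil$ and $L=4t^2+1$. Whp every clique with at least $L$ rows lies in a column, and line~\ref{ln:large} records exactly the large columns.
\end{lemma}
\begin{proof}
Assume the conclusion of Lemma~\ref{lem:codeg}. Suppose a row $a\notin C_j$ has $4t$ neighbors in $C_j$. Then there are distinct rows $b_1,\dots,b_t\in C_j$ and distinct labels $j_1,\dots,j_t\ne j$ with $a,b_i\in C_{j_i}$. The expected number of such configurations is at most $rm(d\lambda)^t\le r^{-2+o(1)}$. So whp a clique with $4t$ rows in a column lies in that column.

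Now suppose that all traces on an $L$-clique have fewer than $4t$ rows. Cover its pairs by distinct traces $B_1,\dots,B_n$, each of size at least $2$. Every row lies in at least $(L-1)/(4t)=t$ of them, so $\sum_i|B_i|\ge tL$. For $|B|\ge2$ we have $r\rho^{|B|}\le r^{-\gamma|B|}$. An $L$-set has $O(1)$ possible covers, so the expected number of these cliques is $O(m^Lr^{-\gamma tL})=o(1)$. This proves the first claim.

If $K\subseteq C_j$ is an $L$-clique and $a$ is a common neighbor, then $K\cup\{a\}$ lies in a column. That column shares more than four rows with $C_j$, so it is $C_j$. This proves the second claim.
\end{proof}

\subsection{Finding the small columns}

A pair $\{a,b\}$ is \emph{hidden} if it equals some column $C_j$ and $|S_a\cap S_b|\ge2$. We call such a $j$ an \emph{exclusive} label of the pair. Let $Y$ be the number of hidden pairs.

\begin{lemma}\label{lem:small}
Suppose that $\mu\to0$, or that $\mu=O(1)$ and $d\to\infty$. Then Algorithm~\ref{alg:main} succeeds with probability at least $\Pr[Y=0]-o(1)$.
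\end{lemma}
\begin{proof}
We first show that the following hold whp.
\begin{enumerate}
\item[(i)] No two small columns share two rows.
\item[(ii)] There are no distinct rows $a,b,x$ and distinct labels $i,j,h$ such that $a,b\in C_i$, $b,x\in C_j$, $a,x\in C_h$, and both $C_i$ and $C_j$ are small.
\item[(iii)] In each small column, at most one pair of rows also lies in another column.
\end{enumerate}
For $v\le4$ we have $\pi_v\le\pi$ for some $\pi=O((1+d)^Le^{-d})$. Also $kd=O(\sqrt\mu\,e^{d/2})$. The expected numbers of violations of (i) and (ii) are at most
\[
(kd)^2\pi^2=O\bigl(\mu(1+d)^{2L}e^{-d}\bigr)\quad\text{and}\quad(kd)^3\pi^2=O\bigl(\mu^{3/2}(1+d)^{2L}e^{-d/2}\bigr).
\]
Both tend to zero. If (iii) fails for a small column, then either one other column shares three rows with it, or two other columns contain two of its pairs, which span $v\in\{3,4\}$ rows. The expected counts are at most $k^2d^3\rho\pi$ and $O(k^2d^v\lambda\pi)$. Both are $O(\mu\lambda(1+d)^{L+2})=o(1)$.

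Assume (i)--(iii), the conclusion of Lemma~\ref{lem:large}, and $Y=0$. By (i), each edge of $H$ lies in exactly one column, and that column is small. Let $ab$ and $bx$ be linked edges in the columns $C_i$ and $C_j$, and let $a,x\in C_h$. If $i\ne j$, then (ii) forces $h\in\{i,j\}$, which contradicts (i). So linked edges lie in the same column.

Conversely, consider a small column with at least three rows. By (iii), at most one of its pairs is missing from $H$. Its edges in $H$ therefore form a connected spanning graph on it, and any two of them with a common endpoint are linked. A column with two rows is an edge of $H$ because $Y=0$. Thus line~\ref{ln:small} records exactly the small columns with at least two rows. Every row has weight $k$, so line~\ref{ln:single} records the singleton columns with the right multiplicities.
\end{proof}

\subsection{Hidden pairs}

\begin{lemma}\label{lem:poisson}
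$\Pr[Y=0]=e^{-\nu}+o(1)$, where $\nu=\mu(1-e^{-d}/2)$.
\end{lemma}
\begin{proof}
We have $\E Y\le m^2\lambda^2(1-\rho)^{m-2}=O(\mu)$, which settles the case $\mu\to0$. So assume $\mu=\Omega(1)$. Then $m\lambda=\Omega(1)$, and hence $m\to\infty$. We show that the $t$-th factorial moment of $Y$ is $(1+o(1))\nu^t$ for each fixed $t$. The lemma then follows from Poisson convergence if $\nu$ converges, and from Chebyshev's inequality if $\nu\to\infty$.

Fix $t$ disjoint pairs and expose their $2t$ rows. Call the outcome \emph{generic} if each pair shares exactly two labels, and these occur in no other exposed row. One pair shares exactly two labels with probability
\[
\sigma=\binom k2\binom{r-k}{k-2}\Big/\binom rk\sim\frac{k^2(k-1)^2}{2r^2}=\Theta(\lambda^2).
\]
Given this, the two labels are uniform and independent of the other rows. So the outcome is generic with probability $(1-O(\rho))\sigma^t$. The remaining rows avoid $s\le2t$ given labels with probability $(1-s\rho+O(\rho^2))^{m-2t}\sim e^{-sd}$. By inclusion--exclusion, given a generic outcome, all $t$ pairs are hidden with probability $(1+o(1))(2e^{-d}-e^{-2d})^t$.

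For the other outcomes, take a union bound over an exclusive label and a second shared label for each pair. This gives $O((\lambda^2e^{-d})^t)$. Being non-generic requires in addition a third shared label, a coincidence between two second labels, or one more prescribed entry. These cost factors $O(\lambda)$, $O(1/r)$ and $O(\rho)$ respectively, so such outcomes are negligible. Hence tuples of disjoint pairs contribute
\[
(1+o(1))\Bigl(\tfrac12m^2\sigma(2e^{-d}-e^{-2d})\Bigr)^t=(1+o(1))\nu^t.
\]

Now fix $t$ distinct pairs that are not all disjoint. They form a graph on $v$ rows with a spanning forest of $f\le t$ edges. Some component has at least three rows, so $v\le2f-1$. The pairs have distinct exclusive labels, and a union bound over these gives a factor $O((\lambda e^{-d})^t)$. Given those $t$ columns, the rows are independent uniform subsets of the other $r-t$ labels, with prescribed sizes at most $k$. Each pair must share one of those other labels. Exposing the rows along the forest shows that this has probability $O(\lambda^f)$. Each of the $O(1)$ possible graph shapes therefore contributes
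\[
O\bigl(m^v\lambda^f(\lambda e^{-d})^t\bigr)=O\bigl(m^{-1}(m^2\lambda^2e^{-d})^f\bigr)=o(\nu^t).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:sparselower}
$\popt\le\Pr[Y=0]+o(1)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:poisson} we may assume $\mu=\Omega(1)$. Then $re^{-d}=\Omega(r/(kd)^2)\ge r^{2\gamma-o(1)}$. The number $n_\emptyset$ of empty columns has mean $(1+o(1))re^{-d}$. By Fact~\ref{fact:na} its variance is at most its mean. So whp $n_\emptyset\ge re^{-d}/2$.

Let $s=\lceil12ke^{-d}+3\log r\rceil$. Conditioning on $S_a$ and using Fact~\ref{fact:na} gives
\[
\Pr[n_{\{a\}}\ge s]\le\binom ks(2e^{-d})^s\le2^{-s}\le r^{-2}.
\]
So whp $n_{\{a\}}<s$ for all $a$. Moreover $s^2=O(\lambda re^{-d}+\log^2r)=o(re^{-d})$.

If $\{a,b\}$ is hidden, replace one column $\{a,b\}$ and one empty column by $\{a\}$ and $\{b\}$. This preserves $\M$ and the row weights. It multiplies $N$ by
\[
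\frac{n_\emptyset\,n_{\{a,b\}}}{(n_{\{a\}}+1)(n_{\{b\}}+1)}\ge\frac{re^{-d}}{2s^2}>1.
\]
Now apply Lemma~\ref{lem:post}(a).
\end{proof}

\subsection{Putting Everything Together}\label{sec:together}

\begin{theorem}[Formal version of Theorem~\ref{thm:i2}]\label{thm:alg}
Fix $\gamma\in(0,1/2)$, let $2\le k\le r^{1/2-\gamma}$, and let $m$ be arbitrary. Algorithm~\ref{alg:main} can be implemented in time $O(m^2k)+m(k\log r)^{O_\gamma(1)}$. Under Assumption~\ref{as:random}:
\begin{enumerate}
\item[(a)] If $\mu\to0$ or $d\to\infty$, then its success probability and $\popt$ are both $e^{-\mu}+o(1)$.
\item[(b)] In all cases, $\popt\le e^{-\mu/2}+o(1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $m\le m_0$. Lemmas~\ref{lem:poisson} and~\ref{lem:sparselower} give $\popt\le e^{-\nu}+o(1)$. Since $\nu\ge\mu/2$, this proves (b), and it proves (a) when $\mu\to\infty$. In the remaining cases of (a) we have $\nu=\mu+o(1)$, and Lemma~\ref{lem:small} gives the matching lower bound. If $m>m_0$, then $\mu\to0$ both for $m$ rows and for $m_0$ rows, and Lemma~\ref{lem:extend} completes the recovery.

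For the running time, abort if the restricted graph has a degree above $kD=O(k\log r)$, where $D$ is computed for the restricted instance. Abort also if some row does not receive exactly $k$ labels. By Lemma~\ref{lem:codeg} this changes the success probability by $o(1)$. Lines~\ref{ln:large}--\ref{ln:single} then take time $m(kD)^{O(L)}$, and the rest takes time $O(m^2k)$.
\end{proof}

\section{The Threshold for \texorpdfstring{$k$ Near $\sqrt r$}{k Near sqrt(r)}}\label{sec:dense}

Until Section~\ref{sec:final} we assume $k=r^{1/2+o(1)}$ and $\lambda=o(\log r)$. Put
\[
\ell=\frac{\log r}q.
\]
Then $\ell=r^{o(1)}$, $e^{-q\ell}=1/r$ and $m^*\rho\sim\ell$. We consider only $1\le d\le4\ell$. Thus $\rho=r^{-1/2+o(1)}$, $m=r^{1/2+o(1)}$ and $D=O(\ell)$. Fix $\eta\in(0,1/2)$.

\subsection{Helper lemma}

The following lemma says that edges behave as if they were independent, unless a single column covers too many of them.

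\begin{lemma}\label{lem:edges}
Condition on the columns with labels in a set $J$ of bounded size. Let $K\subseteq[m]$ have size $O(D)$, and let $E$ be a set of pairs in $K$. For $B\subseteq K$, let $e(B)$ count the pairs of $E$ inside $B$, and call $B$ \emph{light} if $e(B)\le\frac38\ell|B|$. The probability that every pair of $E$ lies in a light trace $C_i\cap K$ with $i\notin J$ is at most
\[
2\exp\bigl(-(1-o(1))q|E|\bigr),
\]
uniformly in $K$, $E$ and the conditioning.
\end{lemma}
\begin{proof}
Suppose the event occurs, and let $\mathcal F$ be the family of these light traces that have at least three rows. A pair of $E$ that lies in no member of $\mathcal F$ is itself a trace. So the members of $\mathcal F$ and these remaining pairs are contained in distinct columns outside $J$. For fixed $\mathcal F$, this last statement is an increasing event $\mathcal E_{\mathcal F}$.

Under the conditioning, the sets $S_a\setminus J$ are independent and uniform, with prescribed sizes at most $k$. Compare them with a model whose entries outside $J$ are independent with mean $\bar\rho=(1+r^{-1/5})\rho$. In that model, whp all rows have weight at least $k$. Given this, they stochastically dominate the sets $S_a\setminus J$. So, at the cost of a factor $1+o(1)$, we may bound $\Pr[\bigcup_{\mathcal F}\mathcal E_{\mathcal F}]$ in the independent model.

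There, two rows are disjoint with probability $\bar q=(1-\bar\rho^2)^{r-|J|}\sim q$. Fact~\ref{fact:bk} and $1-\bar q\le e^{-\bar q}$ give
\[
\Pr[\mathcal E_{\mathcal F}]\le e^{-\bar q|E|}\prod_{B\in\mathcal F}r\bar\rho^{|B|}e^{\bar qe(B)}.
\]
The sum over $\mathcal F$ is at most $e^{-\bar q|E|+Z}$, where $Z$ is the sum of $r\bar\rho^{|B|}e^{\bar qe(B)}$ over light sets $B$ with $|B|\ge3$. The sets of size $t\le9$ contribute at most $r^{1-t/2+o(1)}$. For $t\ge10$, lightness gives $e^{\bar qe(B)}\le r^{(3/8+o(1))t}$, so the sets of size $t$ contribute at most $r^{1-(1/8-o(1))t}$. Hence $Z=o(1)$.
\end{proof}

\subsection{Good matrices}

In this subsection and the next, assume $d\ge(1+2\eta)\ell$ and set $L=\lceil(1+\eta)\ell\rceil$. By the Chernoff bound there is a constant $c=c(\eta)\in(0,1/2)$ such that, for large $r$,
\begin{equation}\label{eq:c}
\pi_v\le e^{-c\ell}\le r^{-c}\quad(v\le D),\qquad\Pr[\Bin(m-1,q\rho)<c\log r]\le r^{-1-\eta}.
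\end{equation}
The second bound uses that the mean is at least $(1+2\eta-o(1))\log r$. Let $T=4\lceil2/c\rceil$.

A row $a\notin C_i$ \emph{shadows} $i$ if it has at least $\max(L,|C_i|)-4$ neighbors in $C_i$. Let $\overline C_i$ consist of $C_i$ and the rows that shadow $i$. A pair $\{a,b\}\subseteq\overline C_i$ is \emph{exceptional for $i$} if $C_i$ is small or $\{a,b\}\not\subseteq C_i$. Let $G_{\rm sm}$ be the graph of pairs that lie in a small column.

\begin{definition}
A matrix in $\mathcal S_{m,r,k}$ is \emph{good} if it has the following properties.
\begin{enumerate}
\item[(G0)] Every column has between $1$ and $D$ rows, and any two columns share at most $4$ rows.
\item[(G1)] Whenever $a\in C_j$, at least $c\log r$ rows $b$ satisfy $S_a\cap S_b=\{j\}$.
\item[(G2)] Every $L$-clique has more than $\frac34\ell$ rows in some column.
\item[(G3)] If a clique $K$ satisfies $|C_j|\le|K|\le D$ and $|K\cap C_j|>\frac34\ell$, then $|K\setminus C_j|\le4$.
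\item[(G4)] For every row $a$ and label $j$, there are at most $T$ rows $b\in C_j\setminus\{a\}$ such that $\{a,b\}$ is exceptional for some $i\ne j$.
\item[(G5)] If $K$ is a clique of $G$ with $|K|\le D$, and $G_{\rm sm}[K]$ has minimum degree at least $\frac c2\log r$, then $K$ lies in a column.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:good}
Whp $\W$ is good.
\end{lemma}
\begin{proof}
Property (G0) follows from Lemma~\ref{lem:codeg} and $re^{-d}=o(1)$. For each other property, it suffices to bound the probability that it fails while (G0) holds.

\medskip\noindent\emph{Property (G1).}
Given $S_a\ni j$, another row meets $S_a$ exactly in $j$ with probability $qk/(r-2k+1)\ge q\rho$. Apply \eqref{eq:c} and a union bound over the $mk=r^{1+o(1)}$ ones of $\W$.

\medskip\noindent\emph{Property (G2).}
Let $E$ consist of all pairs in an $L$-set. Sets with at most $\frac34\ell$ rows are light. By Lemma~\ref{lem:edges}, the failure probability is at most
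\[
2m^L\exp\Bigl(-(1-o(1))q\tbinom L2\Bigr)=r^{-(\eta/2-o(1))L}.
\]

\medskip\noindent\emph{Property (G3).}
Condition on $C_j$. Write $A=K\cap C_j$ and $U=K\setminus C_j$, and suppose $u=|U|\ge5$. Since $|C_j\setminus A|\le u$, there are at most $(m(D+1))^u$ choices of $(A,U)$. Let $E$ consist of the pairs between $A$ and $U$; none lies in $C_j$. By (G0), the trace $B$ of any other column has $e(B)\le4|B|$ and is light. Since $|E|\ge\frac34\ell u$, the failure probability is at most $r\sum_{u\ge5}r^{-(1/4-o(1))u}=o(1)$.

\medskip\noindent\emph{Property (G4).}
Fix bounded sets $V$ of rows and $J$ of labels. Prescribe $\alpha$ distinct memberships $a\in C_i$ and $\beta$ distinct relations ``$a$ shadows $i$'', all with $(a,i)\in V\times J$. Also require $s$ given columns in $J$ to be small. We claim that all this holds, together with (G0), with probability at most
\begin{equation}\label{eq:spread}
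r^{-\alpha/2-\beta-cs+o(1)}.
\end{equation}
By Lemma~\ref{lem:pattern}, the memberships and the smallness conditions have probability at most $\rho^\alpha r^{-cs}$. They depend only on the columns in $J$, on which we now condition. For each shadow relation $(a,i)$, choose the set of at most four non-neighbors of $a$ in $C_i$. There are $r^{o(1)}$ choices in total. Put $\{a,b\}$ into $E$ for each remaining $b\in C_i$ that lies neither in $V$ nor in another column of $J$. These pairs are distinct, and none lies in a column of $J$. By (G0), $|E|\ge\beta(L-O(1))$. Every pair of $E$ meets $V$, so $e(B)\le|V||B|$ and all sets are light. Lemma~\ref{lem:edges} now gives \eqref{eq:spread}.

By \eqref{eq:spread}, the probability that $|C_j\cap\overline C_i|\ge5$ for some $i\ne j$ is at most $r^2m^5r^{-5+o(1)}=o(1)$. Outside this event, a failure of (G4) yields $n=\lceil2/c\rceil$ distinct rows $b_1,\dots,b_n\in C_j\setminus\{a\}$ and distinct labels $i_1,\dots,i_n\ne j$ such that $\{a,b_h\}$ is exceptional for $i_h$. Each $(b_h,i_h)$ can be chosen in at most $mr$ ways. In \eqref{eq:spread}, the membership $b_h\in C_j$ costs $r^{-1/2}$. Being exceptional costs $r^{-1-c}$ if both rows lie in a small column, and at most $r^{-3/2}\le r^{-1-c}$ if one of them is a shadow. So the failure probability is at most $rm\cdot r^{-cn+o(1)}=o(1)$.

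\medskip\noindent\emph{Property (G5).}
If $q\to0$, then $re^{-c\ell}=o(1)$. Whp there are then no small columns, and (G5) is vacuous. So assume $q=\Omega(1)$, which gives $D=O(\log r)$. Let $h=\lceil\log^{2/3}r\rceil$. We claim that whp:
\begin{enumerate}
\item[(a)] No clique meets two columns in at least $h+4$ rows each.
\item[(b)] Every $K$ with $1\le|K|\le D$ has $X_K\le3|K|/c$. Here $X_K$ is the sum of $|C_i\cap K|$ over the small columns that meet $K$ in at least two rows.
\end{enumerate}
If (a) fails for $C_i$ and $C_j$, then some $h$-subset of $C_i\setminus C_j$ is completely joined to some $h$-subset of $C_j\setminus C_i$. Condition on the two columns and let $E$ consist of these $h^2$ pairs. All sets are light because $h=o(\ell)$. So the failure probability is at most $2r^2D^{2h}e^{-\Omega(h^2)}=o(1)$.

For (b), let $y=r^{c/3}$. Sum over the possible traces of the columns counted in $X_K$, and apply Lemma~\ref{lem:pattern}. This gives
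\[
\E\,y^{X_K}\le\Bigl(1+r^{-c}\sum_{t\ge2}(Dy\rho)^t\Bigr)^r\le\exp\bigl(r^{-c/3+o(1)}\bigr)\le2.
\]
By Markov's inequality, (b) fails with probability at most $\sum_{v\ge1}2(m/r)^v=o(1)$.

Now assume (a), (b) and (G4), and let $K$ be as in (G5). Call a trace on $K$ \emph{big} if it has at least $h+4$ rows. By (b), the traces of small columns that are not big contain at most $(h+4)X_K=O(h\log r)$ ordered pairs. A row of $K$ that lies in no big trace is the first element of at least $\frac c2\log r$ of these pairs. So there are only $O(h)$ such rows. Since $|K|\ge\frac c2\log r\gg h$, some column $C_j$ has a big trace. By (a) it is the only one, so $|K\setminus C_j|=O(h)$. A row of $K\setminus C_j$ would now have at least $\frac c2\log r-O(h)>T$ neighbors in $C_j$ in the graph $G_{\rm sm}$. This contradicts (G4), so $K\subseteq C_j$.
\end{proof}

\subsection{Rigidity}

\begin{lemma}\label{lem:rigid}
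For large $r$, any two good factorizations $\W$ and $\W'$ of the same matrix are equivalent.
\end{lemma}
\begin{proof}
The columns of both matrices are cliques of the same graph $G$. Let $C$ be a large column of $\W$. By (G2) for $\W'$, some column $\tau(C)$ of $\W'$ shares more than $\frac34\ell$ rows with $C$. Apply (G3) with the smaller of these two sets as the column and the larger as the clique. This gives
\[
|C\setminus\tau(C)|\le4\quad\text{and}\quad|\tau(C)\setminus C|\le4.
\]
A row of $C\setminus\tau(C)$ is adjacent to all of $C\cap\tau(C)$, which has at least $\max(L,|\tau(C)|)-4$ rows. Hence $C\subseteq\overline{\tau(C)}$. The map $\tau$ is injective, because two columns with the same image would share at least $L-12>4$ rows.

We show that every column $C'$ of $\W'$ lies in a column of $\W$. Let $a\in C'$. By (G1), there are at least $c\log r$ rows $b$ for which $C'$ is the only column of $\W'$ containing $\{a,b\}$. Suppose such a pair lies in a large column $C$ of $\W$ with $\tau(C)\ne C'$. Then it lies in $\overline{\tau(C)}$ but not in $\tau(C)$, so it is exceptional in $\W'$. By (G4) for $\W'$, this happens for at most $T$ rows $b$. Every edge lies in some column of $\W$, so we obtain the following.
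\begin{quote}
For each $a\in C'$ there are at least $c\log r-T$ rows $b\in C'\setminus\{a\}$ such that $\{a,b\}$ lies in a small column of $\W$, or in a large column $C$ with $\tau(C)=C'$.
\end{quote}
If $C'$ is not in the image of $\tau$, then (G5) for $\W$ puts $C'$ inside a column of $\W$. Otherwise $C'=\tau(C)$ for a unique $C$. Suppose $a\in C'\setminus C$. Then all of the above pairs $\{a,b\}$ lie in small columns of $\W$, and at least $c\log r-T-4>T$ of the rows $b$ lie in $C$. This contradicts (G4) for $\W$. So $C'\subseteq C$.

By symmetry, every column of $\W$ lies in a column of $\W'$. By (G0) and (G1), no column of a good matrix is contained in another of its columns. So the two matrices have the same columns, each occurring once.
\end{proof}

\subsection{Lower bound}

\begin{lemma}\label{lem:denselower}
If $1\le d\le(1-2\eta)\ell$, then $\popt\to0$.
\end{lemma}
\begin{proof}
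Take independent uniform variables $\xi_{aj}\in[0,1]$, and let $S_a$ index the $k$ smallest values in row $a$. Put $\rho^\pm=(1\pm r^{-1/5})\rho$ and $C_j^\pm=\{a:\xi_{aj}\le\rho^\pm\}$. By the Chernoff bound, whp $C_j^-\subseteq C_j\subseteq C_j^+$ for all $j$.

Reserve a set $J$ of $\lceil r^{1-\eta}\rceil$ labels. Let $G_0$ be the union of the cliques $C_j^-$ with $j\notin J$, and let $\Gamma_a$ be the neighborhood of $a$ in $G_0$. Whp each row $a$ lies in $(1\pm r^{-\Omega(1)})k$ of these cliques. Given such a row, the other rows are independently non-adjacent to it with probability $\exp(-(1\pm r^{-\Omega(1)})\lambda)$. This probability is $(1+o(1))q$, and it is at most $1-r^{-o(1)}$ because $\lambda\ge r^{-o(1)}$. So whp, for all $a$,
\[
m-|\Gamma_a|\le(1+o(1))qm\quad\text{and}\quad|\Gamma_a|\ge mr^{-o(1)}.
\]
Condition on such a $G_0$. For $j\in J$ and a row $a$, define two events:
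\begin{align*}
\mathcal A_{aj}&:\quad C_j^-=C_j^+=B&&\text{for some }B\subseteq\Gamma_a\text{ with }5\le|B|\le D,\\
\mathcal R_{aj}&:\quad C_j^-=C_j^+=B\cup\{a\}&&\text{for some }B\subseteq\Gamma_a\text{ with }5\le|B|\le D.
\end{align*}
Since $m(\rho^+-\rho^-)=o(1)$,
\[
\Pr[\mathcal A_{aj}]=(1-o(1))\,(1-\rho^-)^{m-|\Gamma_a|}\,\Pr\bigl[5\le\Bin(|\Gamma_a|,\rho^-)\le D\bigr].
\]
The binomial has mean between $r^{-o(1)}$ and $d$. It is therefore at least $5$ with probability $r^{-o(1)}$, and above $D$ with probability at most $r^{-4}$. As $dq\le(1-2\eta)\log r$, we get $\Pr[\mathcal A_{aj}]\ge r^{-1+2\eta-o(1)}$.

Next, $\Pr[\mathcal R_{aj}]\ge\rho^-\Pr[\mathcal A_{aj}]$, and for a given $j$ at most $D+1$ of the events $\mathcal R_{aj}$ occur together. Hence
\[
\Pr\Bigl[\bigcup_a\mathcal R_{aj}\Bigr]\ge\frac{m\rho^-}{D+1}\,r^{-1+2\eta-o(1)}=r^{-1+2\eta-o(1)}.
\]
Events for different $j\in J$ are independent. So whp some $\mathcal R_{aj}$ occurs, and every row $a$ has at least $r^{\eta/2}$ labels $i\in J$ for which $\mathcal A_{ai}$ occurs.

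Take $a,j,i$ such that $\mathcal R_{aj}$ and $\mathcal A_{ai}$ occur. Form $\W^{(i)}$ by moving the $1$ in row $a$ from column $j$ to column $i$. Every pair removed from $C_j$ or added to $C_i$ is an edge of $G_0$, and so lies in an unchanged column. Thus $\W^{(i)}$ is a factorization of $\M$.

Whp Lemma~\ref{lem:codeg} holds for $\W$. Since $C_j\setminus\{a\}$ and $C_i$ have at least five rows each, the two altered columns have multiplicity one both before and after the move. So $N(\W^{(i)})=N(\W)$. For the same reason, $C_i$ is not a column of $\W^{(i)}$, although it is a column of $\W^{(i')}$ for every other choice $i'$. The matrices $\W^{(i)}$ are therefore pairwise inequivalent. Lemma~\ref{lem:post}(b) gives $\popt\le r^{-\eta/2}+o(1)$.
\end{proof}

\subsection{Putting Everything Together}\label{sec:final}

\begin{theorem}[Formal version of Theorem~\ref{thm:i1}]\label{thm:threshold}
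Fix $\epsilon\in(0,1)$. Suppose $k\to\infty$ and $k^2/r=o(\log r)$, and let $m^*=2(r/k)e^{k^2/r}\log k$. Under Assumption~\ref{as:random},
\[
\popt\to1\ \text{ if }m\ge(1+\epsilon)m^*,\qquad\popt\to0\ \text{ if }r/k\le m\le(1-\epsilon)m^*.
\]
\end{theorem}
\begin{proof}
We may assume that $\log k/\log r$ converges. If the limit is below $1/2$, then $\lambda\to0$. The two hypotheses on $m$ give $\mu\to0$ and $\mu\to\infty$ respectively, and Theorem~\ref{thm:alg} applies.

Otherwise $k=r^{1/2+o(1)}$ and $m^*\rho\sim\ell$. Take $\eta=\epsilon/3$. The second statement is Lemma~\ref{lem:denselower}. For the first, Lemma~\ref{lem:extend} lets us replace $m$ by $\min(m,m_0)$, after which $(1+2\eta)\ell\le d\le4\ell$. Search for a good factorization of $\M$ and output it. By Lemmas~\ref{lem:good} and~\ref{lem:rigid}, this succeeds whp.
\end{proof}

\appendix

\section{A Cubic-Time Algorithm for Larger \texorpdfstring{$k$}{k}}\label{sec:cubic}

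\begin{theorem}[Formal version of Theorem~\ref{thm:i3}]\label{thm:cubic}
There is an absolute constant $\kappa$ with the following property. Let $2\le k\le r/8$, $\delta\in(0,1)$ and $m\ge\kappa re^{11\lambda}\log(r/\delta)$. Under Assumption~\ref{as:random}, a deterministic algorithm running in time $O(m^3)$ succeeds with probability at least $1-\delta$.
\end{theorem}
\begin{proof}
Following \cite{cstz22}, let $q_t=\binom{r-t}k/\binom rk$ be the probability that a row avoids $t$ given labels. Put $g=\rho e^{-5\lambda}\le\lambda$. For $t\le3k$,
\[
q_t\ge\Bigl(1-\frac{3k}{r-k}\Bigr)^k\ge e^{-5\lambda},\qquad q_t-q_{t+1}=\frac{kq_t}{r-t}\ge g,\qquad1-q_t\le3\lambda.
\]
Condition on a set $A$ of two or three rows, and let $t=|\bigcup_{a\in A}S_a|$. The fraction of the other rows that are adjacent to no row of $A$ is an average of at least $m/2$ independent indicators. Each has mean $q_t$ and variance at most $3\lambda$. By Bernstein's inequality, the fraction deviates from $q_t$ by $g/2$ or more with probability at most
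\[
2\exp\bigl(-mg^2/(52\lambda)\bigr)=2\exp\bigl(-m/(52re^{10\lambda})\bigr).
\]
For large $\kappa$, a union bound over at most $m^3$ sets $A$ shows that, with probability at least $1-\delta/2$, rounding to the nearest $q_t$ identifies every $t$. Inclusion--exclusion then gives any $|S_a\cap S_b|$ or $|S_a\cap S_b\cap S_x|$ in time $O(m)$.

Next, for each label $j$, look for a row $a\in C_j$ in the first half of the matrix and a row $b$ in the second half with $S_a\cap S_b=\{j\}$. As in the proof of (G1), each $b$ works with probability at least $q\rho\ge g$. So such a pair exists for every $j$, except with probability $2re^{-g\lfloor m/2\rfloor}\le\delta/2$.

The algorithm computes $|S_a\cap S_b|$ for all pairs, in time $O(m^3)$. While some pair with $|S_a\cap S_b|=1$ lies in no recorded column, it records
\[
\{a,b\}\cup\{x\notin\{a,b\}:\ |S_a\cap S_b\cap S_x|=1\}.
\]
This set is the column of the unique label shared by $a$ and $b$. Each round takes time $O(m^2)$ and finds a new column. After $r\le m$ rounds, all columns have been found.
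\end{proof}

\end{document}
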